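# SHARP ERROR BOUNDS FOR VALUE-PATH RECONSTRUCTION IN RLVR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In reinforcement learning with verifiable rewards (RLVR), token credits can be estimated by fitting a value path to teacher–student likelihood ratios. The existing guarantee for the ELVER-Box estimator multiplies its input errors by an inverse-curvature factor that can be exponential in the response length. We remove this factor for responses sampled from the policy. At any fixed confidence level, the initial-value error is amplified by a constant, and the evidence error by $O(\sqrt N)$ up to an additive logarithmic term, where $N$ is the length limit. For unclipped evidence, our tail bound is optimal among all estimators, up to an absolute constant, jointly in all its parameters. For clipped evidence, we determine the best tail exponent for ELVER-Box. An exact linear-time solver eliminates the optimization error. We also give a variant whose error bound is independent of $N$ when teacher quality is measured in total variation.

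## 1 INTRODUCTION

RLVR scores a response only after its last token, and GRPO passes the resulting advantage to all tokens alike (Shao et al., 2024). With a binary reward, the true credit of a token is the change it causes in the probability of success. Bayes' rule expresses this change through the success-conditioned policy (Harutyunyan et al., 2019). That policy is unavailable, so recent methods replace it by a teacher (Li et al., 2026; Anonymous, 2026).

Anonymous (2026) introduced ELVER-Box, which fits a path in $[0,1]$ to the teacher's evidence while holding both endpoints fixed. Their main theorem bounds the credit error by three terms, due to optimization, the initial value and the evidence. All three deteriorate with the smallest eigenvalue $\lambda_\star$ of a Hessian. For a response of length $T$ with log-evidence clipped to $[-C,C]$, they show that $\lambda_\star$ can be of order $e^{-CT}$. Their experiments use $C=10$ and thousands of tokens.

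We ask how much amplification occurs on sampled responses. To amplify an error greatly, a path must fall to a small value and then recover. The true value is a martingale, and a power of the cumulative evidence is a supermartingale, so such recoveries are rare. The reconstruction looks at the whole response and is not itself a martingale. We control it through its convex geometry. Our contributions are as follows.

- We solve the Box program exactly in $O(T)$ operations and bound its error without $\lambda_\star$, keeping the same estimator, error norm and residual (Proposition 2 and Theorem 3).
- We prove a matching lower bound for every estimator. We also show that a bound valid on every response must have an exponential coefficient (Theorem 5 and Proposition 6).
- We give a reconstruction that meets the three design requirements of ELVER and has a horizon-free guarantee in total variation, which ELVER-Box lacks (Proposition 7).

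## 2 RELATED WORK

**Credit from hindsight evidence.** The closest result is Theorem 3 of Anonymous (2026), restated in (3) below. We know of no other error bound for this estimator. OPPO accumulates evidence in log-odds and relates the error in the total credit to the teacher's summed KL error (Li et al., 2026). We bound the error of the whole credit vector. Nguyen et al. (2026) show that privileged likelihoods need not track values. Our results describe how such a mismatch propagates, and do not assert that it is small.

**Convex minorants.** The solution of one-dimensional obstacle problems by convex minorants is classical in isotonic regression and taut-string estimation (Barlow et al., 1972; Davies & Kovac, 2001). Our solver is the convex-hull scan of Andrew (1979). The coordinates in which it applies come from Appendix A.2 of Anonymous (2026), where they are used to estimate $\lambda_\star$.

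**Martingale inequalities.** We use the weak-type square-function inequality of Burkholder (1966), with the constant of Cox (1982), and an upcrossing argument in the manner of Dubins (1962). The lower bounds use the two-point method of Le Cam (1973).

## 3 PRELIMINARIES

### 3.1 VALUES, CREDITS AND EVIDENCE

Fix a prompt and a finite vocabulary. The student $\pi$ samples tokens $y_1,\dots,y_T$ until a stopping time $1\le T\le N$, and a verifier returns $R\in\{0,1\}$. Probabilities refer to this sampling, and $\mathcal F_t$ is generated by the first $t$ tokens. The values and credits are
$$V_t=\mathbb E[R\mid\mathcal F_t],\qquad A_t=V_t-V_{t-1}.$$
Thus $V_T=R$. Our $V_0$ is called $V_1^{\pi_\theta}$ in Anonymous (2026).

The teacher $\pi'$ is any autoregressive policy fixed before the response is sampled. It may use privileged context. Its evidence is
$$\rho_t=\exp\operatorname{clip}\Big(\log\frac{\pi'(y_t\mid y_{<t})}{\pi(y_t\mid y_{<t})},C_{\min},C_{\max}\Big),\qquad L_t=\prod_{s\le t}\rho_s,\qquad L_0=1.$$
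We assume $-\infty\le C_{\min}<-1$ and $0<C_{\max}\le\infty$. If $C_{\min}=-\infty$, the teacher must be positive on the student's support, so that $\rho_t>0$. After time $T$ we set $\rho_t=1$ and keep all paths constant. For a path $f$, write $Df_t=f_t-f_{t-1}$ and $S(f)=\|Df\|_2$.

### 3.2 THE BOX PROGRAM AND ITS KNOWN ERROR BOUND

The residuals of a path $v$ are
$$\bar e_t(v)=\frac{v_t-\rho_tv_{t-1}}{\sqrt{1+\rho_t^2}}.\tag{1}$$
Given an estimate $\nu\in[0,1]$ of $V_0$, ELVER-Box returns $A^{\rm Box}=Dv^\nu$, where
$$v^\nu=\arg\min\big\{\|\bar e(v)\|_2^2:\ v\in[0,1]^{T+1},\ v_0=\nu,\ v_T=R\big\}.\tag{2}$$

Let $\lambda_\star$ be the least eigenvalue of the Hessian of $\frac12\|\bar e\|_2^2$ in the internal values, and let $b_1^2=\rho_1^2/(1+\rho_1^2)$. Anonymous (2026, Theorem 3) proves that $k$ projected-gradient steps, started at distance $d_0$ from the minimizer, give credits satisfying
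$$\|A^{(k)}-A\|_2\le2\Big(1-\frac{\lambda_\star}2\Big)^kd_0+\sqrt{1+\frac{4b_1^2}{\lambda_\star}}\,|\nu-V_0|+\frac2{\sqrt{\lambda_\star}}\|\bar e(V)\|_2.\tag{3}$$
Even for neutral evidence $\rho\equiv1$, one has $\lambda_\star=2\sin^2(\pi/2T)$, and the last two coefficients are of order $T$. Hence no improved estimate of $\lambda_\star$ can give the rates proved below.

## 4 CURVATURE-FREE ANALYSIS OF VALUE-PATH RECONSTRUCTION

### 4.1 CLIPPED EVIDENCE

Clipping from below can push the mean of $\rho_t$ above one. Passing to a power of $\rho_t$ compensates for this, with no dependence on the horizon.

**Lemma 1 (Clipping exponent).** *Set $\alpha=1$ if $C_{\min}=-\infty$. If $C_{\min}=-c$ is finite, let $\alpha$ be the root in $(0,1)$ of $e^{-c\alpha}=1-\alpha$. Then $L^\alpha$ is a supermartingale.*

*Proof.* The unclipped ratio $q$ has conditional mean at most one, and $\rho_t\le\max\{e^{C_{\min}},q\}$. Both $e^{\alpha C_{\min}}=1-\alpha$ and $q^\alpha$ are at most $1-\alpha+\alpha q$. Hence $\mathbb E[\rho_t^\alpha\mid\mathcal F_{t-1}]\le1$. □

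For the experimental choice $C_{\min}=-10$, we have $\alpha>0.9999$.

### 4.2 EXACT RECONSTRUCTION

Put $\ell_t=\sum_{s=1}^t(L_{s-1}^{-2}+L_s^{-2})$. For $t\le T$, equation (1) becomes
$$\bar e_t(v)=\frac{D(v/L)_t}{\sqrt{D\ell_t}}.\tag{4}$$

**Proposition 2 (Exact solution).** *Let $\varphi$ be the greatest convex minorant of the points*
$$P_0=(0,\nu),\qquad P_t=(\ell_t,1/L_t)\quad(0<t<T),\qquad P_T=(\ell_T,R/L_T).$$
*Then $v^\nu_t=L_t\varphi(\ell_t)$. Algorithm 1 computes this path in $O(T)$ arithmetic operations.*

*Proof.* In the variables $\xi_t=v_t/L_t$, the objective is $\sum_t(D\xi_t)^2/D\ell_t$, which is strictly convex when the endpoints are fixed. The constraints are $0\le\xi_t\le1/L_t$. The choice $\xi_t=\varphi(\ell_t)$ is feasible, since $\varphi$ interpolates the two end points and zero is a convex minorant.

The derivative of the objective in an internal coordinate is
$$2\big(D\xi_t/D\ell_t-D\xi_{t+1}/D\ell_{t+1}\big).$$
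It is nonpositive by convexity of $\varphi$. It vanishes unless $\varphi$ has a kink at $\ell_t$, in which case $\xi_t=1/L_t$. These are the KKT conditions. The algorithm pushes and pops each point at most once. □

**Algorithm 1** Exact ELVER-Box

1. Compute $P_0,\dots,P_T$ and create an empty stack.
2. For $t=0,\dots,T$: while the stack has top two points $P_i,P_j$, $i<j$, with $\operatorname{slope}(P_i,P_j)\ge\operatorname{slope}(P_j,P_t)$, pop $P_j$. Then push $P_t$.
3. Interpolate the stack linearly to obtain $\varphi$, and return the increments of $L_t\varphi(\ell_t)$.

### 4.3 RECONSTRUCTION ERROR

For an accuracy $0<x\le1$, define
$$\kappa=\kappa(N,x)=\sqrt N+\min\{N,\log_2(1/x)\}.$$
In particular, $\kappa\le2\sqrt N$ whenever $x\ge2^{-\sqrt N}$.

**Theorem 3 (Curvature-free reconstruction error).** *There is a constant $C_\alpha$, depending only on $\alpha$ and bounded for $\alpha\ge1/2$, with the following property. For every student, teacher and verifier, all $\Delta,\epsilon\ge0$, and all $0<x\le1$,*
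$$\mathbb P\Big(\|A^{\rm Box}-A\|_2>x,\ \ |\nu-V_0|\le\Delta,\ \ \|\bar e(V)\|_2\le\epsilon\Big)\le C_\alpha\Big(\frac{\Delta+\kappa\epsilon}{x}\Big)^\alpha.\tag{5}$$
*The estimate $\nu$ may depend arbitrarily on the response.*

The last sentence covers the group mean, which includes the reward of the response being scored. The residual need only be small on the sampled response. A union bound gives a statement in the form of (3).

**Corollary 4.** *For every integer $K\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\min\{1,\|A^{\rm Box}-A\|_2\}\le C'_\alpha\Big(\frac K\delta\Big)^{1/\alpha}\Big(|\nu-V_0|+(\sqrt N+K)\|\bar e(V)\|_2+2^{-K}\Big),$$
*where $C'_\alpha$ depends only on $\alpha$.*

Errors below one are the relevant range, since $\mathbb E\|A\|_2^2=V_0(1-V_0)\le1/4$. Appendix A proves both statements.

### 4.4 SUMMARY: THREE ERROR TERMS

Table 1 compares the guarantees. The output of Algorithm 1 also satisfies (3) with the first term deleted, so the smaller of the two bounds can always be used.

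Table 1: Error terms. The last two columns refer to fixed confidence and accuracy $x\ge2^{-\sqrt N}$.

| Source of error | Bound (3) | This paper | Any estimator |
|---|---|---|---|
| Optimization | $2(1-\lambda_\star/2)^kd_0$ | $0$ after $O(T)$ operations | – |
| Coefficient of initial-value error | $\sqrt{1+4b_1^2/\lambda_\star}$ | $O(1)$ | $\Omega(1)$ |
| Coefficient of evidence error | $2/\sqrt{\lambda_\star}$ | $O(\sqrt N)$ | $\Omega(\sqrt N)$ |

## 5 OPTIMALITY

### 5.1 LOWER BOUNDS

An *estimator* is any possibly randomized function of the response, $R$, $\nu$, and the complete policies $\pi$ and $\pi'$. It cannot query the verifier on other responses.

**Theorem 5 (Matching lower bound).** *There is an absolute constant $c_0>0$ with the following property. Let $N\ge3$, $\Delta\ge0$, $\epsilon>0$ and $0<x\le1/16$. For every estimator $\widehat A$, some instance with unclipped evidence and deterministic $\nu$ satisfies*
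$$\mathbb P\Big(\|\widehat A-A\|_2>x,\ \ |\nu-V_0|\le\Delta,\ \ \|\bar e(V)\|_2\le\epsilon\Big)\ge c_0\min\Big\{1,\frac{\Delta+\kappa\epsilon}x\Big\}.\tag{6}$$

Thus ELVER-Box with unclipped evidence is minimax optimal up to an absolute constant, including the logarithmic term in $\kappa$. The next result treats finite clipping bounds.

**Proposition 6 (Sharpness under clipping).**

*(i) Suppose $C_{\max}\ge\log2$, $0<\epsilon\le x\le1/16$ and $N\ge4\lceil\log_2(1/\epsilon)\rceil+2$. For every estimator, some instance with $\nu=V_0$ makes the probability in (6) at least $c_0\min\{1,\sqrt N\epsilon/x\}$.*

*(ii) Suppose $C_{\min}$ is finite and $0<\Delta\le x\le1/8$. With $\epsilon=0$, the supremum of the left side of (5) over horizons and instances is at least $(\Delta/2x)^\alpha$.*

By (ii), the exponent $\alpha$ cannot be raised. In (i), take $x=1/16$, $\epsilon=2^{-k}$ and $N=4k+2$ with $k\ge4$. Every estimator then has error above $1/16$, with positive probability, on a response whose residual is exponentially small. So a subexponential coefficient is possible only in a probabilistic statement. The proofs are in Appendices B.1 and B.2.

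### 5.2 A HORIZON-FREE VARIANT

Theorem 5 shows that $\sqrt N$ cannot be avoided when teacher quality is measured by the realized residual. It can be avoided under a distributional measure. Define
$$\tilde v_t=\min\{1,\nu L_t\},\qquad v^{\rm Cap}_t=\tilde v_t+(2R-1)\frac tT\min_{t\le s\le T}|R-\tilde v_s|.\tag{7}$$
This path runs from $\nu$ to $R$. It lies between $\tilde v_t$ and $R$, hence in $[0,1]$. It tends to the straight line as $\rho\to1$. These are the three design requirements of Anonymous (2026).

**Proposition 7 (Total-variation guarantee).** *Suppose the evidence is unclipped, $V_0>0$ and $\nu$ is deterministic. Let $d$ be the total variation distance between the teacher's response law and the student's law conditioned on success. For all $x>0$,*
$$\mathbb P\big(\|Dv^{\rm Cap}-A\|_2>x\big)\le\frac{16\,(|\nu-V_0|+2V_0d)}x.$$
*In contrast, for every $N\ge4$ there is an instance with $\nu=V_0$ and $d=N^{-1/2}$ on which $\|A^{\rm Box}-A\|_2\ge1/4$ with probability at least $1/2$.*

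The proof is in Appendix B.3.

## 6 CONCLUSION

On sampled responses, ELVER-Box amplifies the initial-value error by a constant and the evidence error by $\kappa$, whatever the curvature of its quadratic program. For unclipped evidence, no estimator has a better worst-case tail, up to a constant. With finite lower clipping, our upper bound and our lower bound for arbitrary estimators differ in the exponent $\alpha$ and the logarithmic term, although $\alpha$ is exact for ELVER-Box. We have not optimized constants or analyzed floating-point error. Teachers that read later tokens of the response, and clipping floors $C_{\min}\ge-1$, are outside our results.

## A ANALYSIS OF THE RECONSTRUCTION ERROR

Let $W=V_0L$ be the unconstrained evidence path with the exact initial value. We bound the three parts of
$$v^\nu-V=(v^\nu-v^{V_0})+(W-V)+(v^{V_0}-W)$$
in Appendices A.2, A.3 and A.4.

Stopping times take values in $\{0,\dots,N\}\cup\{\infty\}$. Define
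$$S_\sigma(f)=\Big(\sum_{t>\sigma}(Df_t)^2\Big)^{1/2},\qquad\mathcal N_\sigma(f)=\max\Big\{\max_{t\ge\sigma}|f_t|,\ S_\sigma(f)\Big\}.$$
Both are zero if $\sigma=\infty$, and $\mathcal N=\mathcal N_0$ is a norm. The symbol $\lesssim$ hides constants depending only on $\alpha$ and bounded for $\alpha\ge1/2$.

### A.1 MARTINGALE ESTIMATES

Besides optional stopping and Doob's maximal inequalities, we use the following result (Burkholder, 1966; Cox, 1982). For every real martingale $M$ and $y>0$,
$$\mathbb P(S(M)>y)\le\sqrt e\,\max_t\mathbb E|M_t|/y.\tag{8}$$

**Lemma 8.** *Let $X\ge0$, with $X^\alpha$ a supermartingale. For every stopping time $\sigma$ and $y>0$,*
$$\mathbb P(\mathcal N_\sigma(X)>y)\le3\alpha^{-2}\big(\mathbb E[X_\sigma;\sigma<\infty]/y\big)^\alpha.$$
*This applies to $X=L$, $W$ and $V$.*

*Proof.* By conditioning on $\mathcal F_\sigma$ and Jensen's inequality, it suffices to treat $\sigma=0$. The maximal inequality gives $\mathbb P(\max X>y)\le(X_0/y)^\alpha$.

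We use a standard truncation. The process $U=\min\{1,(X/y)^\alpha\}$ is a supermartingale, and
$$(DU_t)^2=(1-U_t)^2-(1-U_{t-1})^2+2(1-U_{t-1})DU_t.$$
Hence $\mathbb ES(U)^2\le1-(1-U_0)^2\le2U_0$. On $\{\max X\le y\}$ we have $X=yU^{1/\alpha}$, so $S(X)\le(y/\alpha)S(U)$. Finally, $\mathbb P(S(U)>\alpha)\le2U_0/\alpha^2$. □

Let $\rho_t^*=V_t/V_{t-1}$ be the exact evidence, with $\rho^*_t=1$ if $V_{t-1}=0$. Then $V_t=\rho_t^*V_{t-1}$ and $\mathbb E[\rho_t^*\mid\mathcal F_{t-1}]=1$.

**Lemma 9.** *Let $\zeta$ be adapted, $f_0=0$, $f_t=\rho_t^*f_{t-1}+\zeta_t$, and $B=\mathbb E\sum_t|\zeta_t|$. Then $\mathbb E[|f_\sigma|;\sigma<\infty]\le B$ for every stopping time $\sigma$, and $\mathbb P(\mathcal N(f)>y)\le10B/y$.*

*Proof.* The process $|f_t|-\sum_{s\le t}|\zeta_s|$ is a supermartingale. This gives the first claim, and hence $\mathbb P(\max|f|>y)\le B/y$. The process $M_t=f_t-\sum_{s\le t}\zeta_s$ is a martingale with $\mathbb E|M_t|\le2B$, and $S(f)\le S(M)+\sum_t|\zeta_t|$. By (8) and Markov's inequality, $\mathbb P(S(f)>y)\le(4\sqrt e+2)B/y$. □

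For $u>0$, call a time $t$ a *$u$-jump* if $u<V_{t-1}\le2u$ and $\rho_t^*>4$.

**Lemma 10.** *If $\sigma_k$ is the time of the $k$th $u$-jump, then $\mathbb E[V_{\sigma_k};\sigma_k<\infty]\le2^{2-k}u$.*

*Proof.* Put $\sigma_0=0$, and let $\sigma'$ be the first $t\ge\sigma_{k-1}$ with $V_t\le2u$. If $\sigma_k<\infty$, then $\sigma'<\infty$ and $V_{\sigma_k}>4u$. Every stopping time satisfies $\mathbb E[V_\sigma;\sigma<\infty]=\mathbb P(R=1,\sigma<\infty)$. Therefore
$$4u\,\mathbb P(\sigma_k<\infty)\le\mathbb E[V_{\sigma_k};\sigma_k<\infty]\le\mathbb E[V_{\sigma'};\sigma'<\infty]\le2u\,\mathbb P(\sigma_{k-1}<\infty).$$
Induction gives $\mathbb P(\sigma_{k-1}<\infty)\le2^{1-k}$, and the claim follows. □

Let $m=\min\{V_s:\max_{t\ge s}V_t\ge1/2\}$, with $m=1$ if the set is empty. This is the lowest value from which the path recovers. It is positive because zero is absorbing for $V$.

**Lemma 11.** *For $y>0$, $\mathbb P(S(V)/m>y)\le10/y$.*

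*Proof.* For $0<u<1$, let $\sigma$ be the first time that $V\le u$. The event $m\le u$ requires $\sigma<\infty$, and it has conditional probability at most $2u$ given $\mathcal F_\sigma$. Splitting $S(V)^2$ at $\sigma$ gives
$$\mathbb E[S(V)^2;m\le u]\le2u\,\mathbb ES(V)^2+\mathbb E[V_\sigma(1-V_\sigma);\sigma<\infty]\le2u.$$
Thus $\mathbb P(m\le u)\le2u$ and $\mathbb E[S(V)^2;m\le u]\le2u$. Both bounds are trivial for $u\ge1$. A dyadic decomposition of $m$ now yields
$$\mathbb P(S(V)/m>y)\le\mathbb P(m\le1/y)+\sum_{j\ge0}\mathbb P\big(S(V)>2^j,\ m\le2^{j+1}/y\big)\le\frac2y+\sum_{j\ge0}\frac{2^{j+2}}{4^jy}=\frac{10}y.\qquad\square$$

### A.2 THE INITIAL-VALUE TERM

**Lemma 12.** *On every response, $S(v^\nu-v^{\nu'})\le2|\nu-\nu'|\,\mathcal N(L)$ for all $\nu,\nu'\in[0,1]$.*

*Proof.* Let $\nu\ge\nu'$, with minorants $\varphi\ge\varphi'$, and put $\psi=\varphi-\varphi'$. Consider an internal node $\ell_t$. If $\psi(\ell_t)>0$, then $\varphi'(\ell_t)<1/L_t$. So $\varphi'$ has no kink there, and the slope of $\psi$ does not decrease. If $\psi(\ell_t)=0$, the node is a minimum of $\psi$, and again the slope does not decrease.

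Thus $\psi$ is convex, nonnegative and zero at $\ell_T$. It follows that $\psi_t=\psi(\ell_t)$ is nonincreasing from $\nu-\nu'$ to zero. Since
$$D(v^\nu-v^{\nu'})_t=\psi_t\,DL_t+L_{t-1}\,D\psi_t,$$
we obtain $S(v^\nu-v^{\nu'})\le(\nu-\nu')(S(L)+\max L)$. □

### A.3 THE EVIDENCE TERM

In Appendices A.3 and A.4, assume $V_0>0$, $0<x\le1/2$ and $0<\kappa\epsilon\le x$. Write
$$g=W-V,\qquad e_t=\bar e_t(V),\qquad\mathcal G_t=\Big\{\sum_{s\le t}e_s^2\le\epsilon^2\Big\}\in\mathcal F_t.$$

**Proposition 13.** $\mathbb P\big(\mathcal G_N\cap\{\mathcal N(g)>x\}\big)\lesssim(\kappa\epsilon/x)^\alpha$.

*Proof.* **Localization.** Let $\tau$ be the first $t\ge0$ with $V_t\le2\epsilon$ or $W_t>2V_t$. We have
$$g_t=\rho_t^*g_{t-1}+(\rho_t-\rho_t^*)W_{t-1},\qquad g_0=0.$$
Set $\zeta_t=(\rho_t-\rho_t^*)W_{t-1}$ on $\mathcal G_t\cap\{t\le\tau\}$, and $\zeta_t=0$ elsewhere. On that event, (1) gives
$$|\rho_t-\rho_t^*|V_{t-1}=|e_t|\sqrt{1+\rho_t^2}\le|e_t|\big(1+\rho_t^*+|\rho_t-\rho_t^*|\big).$$
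There we also have $|e_t|\le\epsilon<V_{t-1}/2$ and $W_{t-1}\le2V_{t-1}$. Hence
$$|\zeta_t|\le4|e_t|(1+\rho_t^*)\mathbf 1_{\mathcal G_t}.\tag{9}$$
In particular, $|\zeta_t|\le5\epsilon\rho_t^*$ when $\rho_t^*>4$, and $|\zeta_t|\le5\epsilon V_t/u$ at a $u$-jump.

Let $J=\lceil\log_2(1/x)\rceil$ and $\theta=2^J\epsilon\ge\epsilon/x$. Split $\zeta=\zeta'+\zeta''$, where
$$\zeta''_t=\zeta_t\mathbf 1\{\rho_t^*>4,\ V_{t-1}>\theta\}.$$
Let $f'$ and $f''$ solve the recursion of Lemma 9 with inputs $\zeta'$ and $\zeta''$. Then $g_t=f'_t+f''_t$ on $\mathcal G_t\cap\{t\le\tau\}$.

**A first-moment bound for $f'$.** By (9) and Cauchy–Schwarz, steps with $\rho_t^*\le4$ contribute at most $20\sqrt N\epsilon$ to $\sum_t|\zeta'_t|$. Every other step with $\zeta'_t\ne0$ is a $u$-jump for some $u=2^j\epsilon$ with $1\le j<J$. By Lemma 10, each such $u$ contributes at most $20\epsilon$ in expectation. Together these steps also contribute at most $5\epsilon\sum_t\mathbb E\rho_t^*=5N\epsilon$. Therefore
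$$\mathbb E\sum_t|\zeta'_t|\le20\kappa\epsilon.\tag{10}$$

**A second-moment bound for $f''$.** We have $f''_t=V_tz_t$, where $z_t=\sum_{s\le t}\zeta''_s/V_s$ and only terms with $\zeta''_s\ne0$ are included. So $f''$ is a linear combination of the paths $V_t\mathbf 1\{t\ge\sigma\}$, where $\sigma$ ranges over the $u$-jumps with $u=2^j\theta$, $j\ge0$. Each coefficient has magnitude at most $5\epsilon/u$.

For one such path, the expected value of $S^2$ is
$$\mathbb E[V_\sigma^2+S_\sigma(V)^2;\sigma<\infty]=\mathbb E[R^2;\sigma<\infty]=\mathbb E[V_\sigma;\sigma<\infty].$$
Its expected squared maximum is at most four times this, by Doob's inequality. Minkowski's inequality and Lemma 10 give
$$\big(\mathbb E\,\mathcal N(f'')^2\big)^{1/2}\le\sum_{j\ge0}\sum_{k\ge1}\frac{5\epsilon}{2^j\theta}\big(5\cdot2^{2-k}2^j\theta\big)^{1/2}\lesssim\frac\epsilon{\sqrt\theta}\le\sqrt{\epsilon x}.\tag{11}$$

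**The paths after $\tau$.** Let $\tau'=\tau$ if $\tau<\infty$ and $\mathcal G_\tau$ holds, and $\tau'=\infty$ otherwise. This is a stopping time. On $\{\tau'<\infty\}$, put
$$Z=2\epsilon+2|f'_\tau|+V_\tau z_\tau^2.$$
Since $z_\tau\le(1+z_\tau^2)/2$, we have $g_\tau\le(V_\tau+Z)/2$. By the definition of $\tau$, either $V_\tau\le2\epsilon$ or $V_\tau<g_\tau$. In both cases $V_\tau\le Z$, and so $W_\tau\le2Z$.

The process $z$ is constant after $\tau$. Hence
$$\mathbb E[V_\tau z_\tau^2;\tau<\infty]=\mathbb E[Rz_N^2;\tau<\infty]\le\mathbb E(f''_N)^2.$$
Lemma 9, (10) and (11) now give $\mathbb E[V_{\tau'}+W_{\tau'};\tau'<\infty]\lesssim\kappa\epsilon$.

**Combining the bounds.** On $\mathcal G_N$ we have $\tau'=\tau$, and
$$\mathcal N(g)\le\mathcal N(f')+\mathcal N(f'')+\mathcal N_{\tau'}(V)+\mathcal N_{\tau'}(W).$$
Each term exceeds $x/4$ with probability $\lesssim(\kappa\epsilon/x)^\alpha$. For the first, use Lemma 9 and (10). For the second, use (11) and Markov's inequality. For the last two, use Lemma 8. □

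### A.4 THE ENDPOINT AND BOX CORRECTION

The correction $v^{V_0}-W$ depends on future tokens, so we bound it path by path. Put $\eta=\sqrt N\epsilon$. For $j\ge0$, let $\tau_j$ be the first time that $W\le2^j\eta$.

**Proposition 14.** *On $\mathcal G_N\cap\{\mathcal N(g)\le1/2\}$,*
$$S(v^{V_0}-W)\le\sqrt2\,\epsilon+S(g)+\frac{8\eta\,S(V)}m+12\sum_{j\ge0}4^{-j}S_{\tau_j}(W).\tag{12}$$

*Proof.* Let $v=v^{V_0}$. The true path is feasible in (2), so $\|\bar e(v)\|_2\le\epsilon$. Define $\gamma=\max\{|g_t|:V_t\ge1/2\}$, with $\gamma=0$ if there is no such $t$. Then $\gamma\le1/2$. Also $W_t\le1+\gamma$ for every $t$, because $V_t<1/2$ implies $W_t<1$.

**Error at large values.** We claim that
$$\gamma\le4\eta/m.\tag{13}$$
This is immediate if $m<8\eta$. Otherwise fix $t$ with $V_t\ge1/2$, so that $V_s\ge m$ for all $s\le t$. Put $q=V/W$ and $Y=\max_{s\le t}|q_s-1|$. For $s\le t$ we have $1/W_s\le(1+Y)/m$, and (4) gives
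$$|Dq_s|=|e_s|\sqrt{W_{s-1}^{-2}+W_s^{-2}}\le2|e_s|(1+Y)/m.$$
Since $q_0=1$ and $\sum_s|e_s|\le\eta$, we get $Y\le2\eta(1+Y)/m$. Hence $Y\le8\eta/(3m)$, and $|g_t|\le W_tY\le4\eta/m$.

**Shape of the minorant.** Let $w=v/W$, $\underline W_t=\min_{s\le t}W_s$ and $\tilde\ell_t=\ell_t/V_0^2$. Then $\tilde\ell_t\le2N/\underline W_t^2$. By Proposition 2, $w$ is the greatest convex minorant, over the nodes $\tilde\ell_t$, of the heights $1,1/W_1,\dots,1/W_{T-1},R/W_T$. We claim that
$$|w_t-1|\le2\gamma+\min\{1,3\eta^2/\underline W_t^2\}.\tag{14}$$

If $R=1$, all heights are at least $1/(1+\gamma)\ge1-\gamma$. Both end heights are at most $1/(1-\gamma)\le1+2\gamma$. So (14) holds.

If $R=0$, then $w$ is convex, nonnegative and ends at zero, so it is nonincreasing. Let its last affine piece begin at node $k$ and have slope $-\mu$. Either $k=0$ or $w_k=1/W_k$. Hence $w_k\ge1/(1+\gamma)\ge2/3$, and $0\le1-w_t\le\gamma$ for $t\le k$. By (4), the last piece contributes
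$$\mu^2(\tilde\ell_T-\tilde\ell_k)=\mu w_k$$
to $\|\bar e(v)\|_2^2$. Therefore $\mu\le\frac32\epsilon^2$. For $t>k$, we have $w_k-w_t\le\min\{1,\mu\tilde\ell_t\}$, which proves (14).

**From values to credits.** Let $t'=t$ if $W_t\ge W_{t-1}$, and $t'=t-1$ otherwise. In both cases $\underline W_{t'}=\underline W_{t-1}$ and
$$D(v-W)_t=(w_{t'}-1)DW_t+\min\{W_{t-1},W_t\}\,Dw_t.$$
By (4), the last term has magnitude at most $\sqrt2|\bar e_t(v)|$. Considering the least $j$ with $\underline W_{t-1}\le2^j\eta$ shows that
$$\min\{1,3\eta^2/\underline W_{t-1}^2\}\le12\sum_{j\ge0}4^{-j}\mathbf 1\{t>\tau_j\}.$$
Using (14) and the triangle inequality,
$$S(v-W)\le\sqrt2\,\epsilon+2\gamma S(W)+12\sum_{j\ge0}4^{-j}S_{\tau_j}(W).$$
Finally, $2\gamma S(W)\le2\gamma S(V)+S(g)$, and (13) gives (12). □

### A.5 PROOFS OF THE ERROR BOUNDS

*Proof of Theorem 3.* If $V_0=0$, then $V=v^0=0$, and Lemmas 8 and 12 suffice. The case $\epsilon=0$ follows by letting $\epsilon\downarrow0$. So assume $V_0>0$ and $\epsilon>0$.

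First let $x\le1/2$ and $\kappa\epsilon\le x$. On $\mathcal G_N$, consider the four conditions
$$\Delta\,\mathcal N(L)\le x,\qquad\mathcal N(g)\le x,\qquad\eta S(V)/m\le x,\qquad S_{\tau_j}(W)\le3^jx\ \text{ for all }j\ge0.$$
Apply Lemma 8, Proposition 13, Lemma 11 and Lemma 8, respectively. The probability that $\mathcal G_N$ holds and some condition fails is
$$\lesssim\Big(\frac\Delta x\Big)^\alpha+\Big(\frac{\kappa\epsilon}x\Big)^\alpha+\frac\eta x+\sum_{j\ge0}\Big(\frac{2^j\eta}{3^jx}\Big)^\alpha\lesssim\Big(\frac{\Delta+\kappa\epsilon}x\Big)^\alpha.$$
When $\mathcal G_N$ and all four conditions hold, (12) gives $S(v^{V_0}-W)\le(2+1+8+48)x$. By Lemma 12, simultaneously for all $\nu$ with $|\nu-V_0|\le\Delta$,
$$S(v^\nu-V)\le2x+x+59x=62x.$$

This proves (5) with threshold $62x$ on the left. That statement is trivial when $\kappa\epsilon>x$. To finish, replace $x$ by $x/64$ and note that $\kappa(N,x/64)\le7\kappa(N,x)$. □

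*Proof of Corollary 4.* Let $Q=|\nu-V_0|+(\sqrt N+K)\|\bar e(V)\|_2$. For $0\le j\le K$, put $x_j=C(K/\delta)^{1/\alpha}2^{-j}$ with $C\ge1$. Whenever $x_j\le1$, apply (5) with $\Delta=2^{-j}$ and $\epsilon=2^{-j}/(\sqrt N+K)$. Since $\kappa(N,x_j)\le\sqrt N+K$,
$$\mathbb P\big(\|A^{\rm Box}-A\|_2>x_j,\ Q\le2^{-j}\big)\le C_\alpha(2/C)^\alpha\delta/K.$$
Choose $C$ so that this is at most $\delta/(2K)$, and take a union bound. If $Q\le1$, the largest $j\le K$ with $Q\le2^{-j}$ satisfies $2^{-j}\le2Q+2^{-K}$, which gives the claim. The claim is trivial if this $x_j$ exceeds one, or if $Q>1$. □

## B PROOFS OF THE OPTIMALITY RESULTS

### B.1 THE MINIMAX LOWER BOUND

*Proof of Theorem 5.* We may assume $\epsilon\le x$. Indeed, lowering $\epsilon$ to $x$ shrinks the event in (6) and leaves the right side equal to $c_0$.

**Realizing two value functions.** Consider a rooted *core tree* of depth at most $N$, with edge probabilities $p_{ss'}$ and two node labelings $V^0,V^1$. Labels lie in $(0,1/2]$ at internal nodes and are zero at leaves. Suppose that at each internal node $s$, for $i=0,1$,
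$$\sum_{s'}p_{ss'}V^i_{s'}\le V^i_s,\qquad\sum_{s'}p_{ss'}(1-V^i_{s'})\le1-V_s^i.\tag{15}$$
Each leaf will be the only core child of its parent. Its *final edge* has probability $1/2$, which satisfies (15), and evidence $\epsilon$. Its residual is at most $\epsilon/2$ under either labeling. Every other edge has evidence $V^0_{s'}/V^0_s$.

Multiply all core probabilities by $1-1/(2N)$. This preserves (15) and retains at least half the probability of each leaf. At an internal node $s$, let
$$r=1-\sum_{s'}p_{ss'},\qquad h_i=V^i_s-\sum_{s'}p_{ss'}V^i_{s'}.$$
By (15), $0\le h_i\le r$. Add three terminating tokens with probabilities $\min_ih_i$, $|h_1-h_0|$ and $r-\max_ih_i$. Define two verifiers: both accept the first token, only the verifier with larger $h_i$ accepts the second, and neither accepts the third. Both reject the core leaves. By backward induction, $V^i$ is the value function under verifier $i$.

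Give each core edge a teacher probability equal to its student probability times its evidence. At each node these sum to less than one. Split the remainder equally among the three added tokens. We now have one student, one teacher and two verifiers. Set $\nu=V^0_{\rm root}$.

Suppose that at every core leaf, both instances satisfy the two constraints in (6), and their credit vectors are more than $2x$ apart. The estimator receives identical inputs in the two instances, so it errs by more than $x$ in at least one. Thus the probability in (6), for one of the verifiers, is at least half the total probability of the core leaves.

We give three core trees, stating their probabilities before scaling. In each, the labels at the parent of every leaf differ by $4x$, so the last credits differ by $4x$. Put $\lambda=16x\le1$.

**(a) Initial value.** If $\Delta>0$, let $\theta=\min\{1/4,\Delta/\lambda\}$. Take a path with labels $V^0=(\theta,1/4,0)$ and $V^1=(1+\lambda)V^0$. Give the first edge probability $4\theta$. Condition (15) holds, this edge has zero residual under both labelings, and the root labels differ by at most $\Delta$. The leaf has probability $2\theta\gtrsim\min\{1,\Delta/x\}$.

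**(b) Slow drift.** Let $n=N-2$ and $\theta=\min\{1/4,\sqrt n\epsilon/\lambda\}$. Start with a path whose labels are
$$V_t^0=\theta,\qquad V_t^1=(1+\lambda t/n)\theta\qquad(0\le t\le n),$$
and whose edge probabilities are $V^1_{t-1}/V^1_t$. Follow it by an edge of probability $4\theta$ to a node with labels $1/4$ and $(1+\lambda)/4$, and then by a final edge.

Condition (15) holds, because on each nonfinal edge neither label decreases, and the probability is at most the ratio of parent label to child label. Under either labeling, the squared residual norm is at most $\lambda^2\theta^2/(2n)+\epsilon^2/4\le\epsilon^2$. The leaf has probability $2\theta/(1+\lambda)\gtrsim\min\{1,\sqrt N\epsilon/x\}$.

**(c) Jumps from many scales.** Let
$$p=\frac\epsilon{32x},\qquad K=\min\{N-1,\lfloor\log_2(1/x)\rfloor-3\}.$$
Take a chain $s_0,\dots,s_{K-1}$ with edge probabilities $1-2p$ and both labels equal to $2^{-j}p$ at $s_j$. From each $s_j$, add a branch of probability $p$ to a node with labels $2^{-j-2}$ and $2^{-j-2}+4x$, followed by a final edge.

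Since $4x\le2^{-j-2}$, the first sum in (15) at $s_j$ is at most $2^{-j-1}p+2^{-j-1}p=2^{-j}p$. The second is at most $1-p$. So (15) holds. Chain edges have zero residual. A branch edge has evidence $1/(4p)$, so its residual is at most $4x\cdot4p=\epsilon/2$. The leaves have total probability
$$\frac{1-(1-2p)^K}4\gtrsim\min\{1,K\epsilon/x\},$$
and $K\ge\frac15\min\{N,\log_2(1/x)\}$.

The best of the three constructions gives (6). □

### B.2 SHARPNESS UNDER CLIPPING

*Proof of Proposition 6(i).* Let $k=\lceil\log_2(1/\epsilon)\rceil$. Use construction (b) with $n=N-2k-1\ge N/2$, and make three changes.

1. Replace the rise from $\theta$ to $1/4$ by $k$ edges, each multiplying both labels by $a=(4\theta)^{-1/k}$ and having probability $1/a$. Since $\theta\ge\epsilon$, we have $1\le a\le2$.
2. Before the final edge, insert $k$ edges that halve both labels, with probabilities $(1-V^1_s)/(1-V^1_{s'})$. These satisfy (15), because $(1-v)/(1-v/2)$ decreases in $v$ and $V^0\le V^1$. Their product telescopes to at least $1/2$.
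3. Give the final edge evidence one. Its residual is still at most $\epsilon/2$.

All core evidence now lies in $[1/2,2]$, so clipping does not change it. The two credit vectors differ by $2x$ and $x$ on the first two halving edges, so they are more than $2x$ apart. The leaf has probability at least $\theta/2$ before scaling. The two-point argument of Appendix B.1 applies. □

*Proof of Proposition 6(ii).* Write $C_{\min}=-c$. Let the verifier reject every response, so that $V\equiv0$ and $\bar e(V)=0$. Take $\nu=\Delta$. The student repeatedly chooses between two tokens with probabilities $1-p$ and $p$, and the teacher always chooses the first. For small $p$, the evidence is $1/(1-p)$ or $e^{-c}$, respectively.

Fix $\beta\in(\alpha,1)$, so that $e^{-c\beta}>1-\beta$. For small enough $p$,
$$\mathbb E\log\rho_t=p(1-c)+O(p^2)<0,\qquad\mathbb E\rho_t^\beta=1+p(e^{-c\beta}-1+\beta)+O(p^2)\ge1.$$
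If this walk runs indefinitely, then $L_t\to0$ almost surely and $L^\beta$ is a submartingale. Let $k$ be the first time that $\Delta L_k\ge2x$. Optional stopping and bounded convergence give
$$\mathbb P(k<\infty)\ge\big((1-p)\Delta/2x\big)^\beta.$$

If $k>n$, end the response at time $n$. Otherwise, after time $k$ append $n'$ tokens to which the teacher assigns probability zero. On these responses $\Delta L_t\le1$ throughout, so Proposition 2 gives $v^\nu_t=\Delta L_t(1-\ell_t/\ell_T)$. As $n'\to\infty$, we have $\ell_T\to\infty$ and
$$|A^{\rm Box}_{k+1}|\to\Delta L_k(1-e^{-c})>x.$$
For fixed $n$ there are finitely many such responses, so one $n'$ suffices for all of them. Let $n\to\infty$, then $p\downarrow0$, then $\beta\downarrow\alpha$. □

### B.3 THE TOTAL-VARIATION GUARANTEE

*Proof of Proposition 7.* Let $f=\tilde v-V$ and $\omega=|\nu-V_0|+2V_0d$. The process $f$ is a supermartingale. The quantities $L_t$ and $V_t/V_0$ are the probabilities of the prefix under the teacher and under the success-conditioned student, each divided by its probability under the student. Hence
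$$\mathbb E|f_t|\le\mathbb E|\nu L_t-V_t|\le|\nu-V_0|+V_0\,\mathbb E|L_t-V_t/V_0|\le\omega.$$

Write the Doob decomposition $f=M-B$, with $B$ nondecreasing and $B_0=0$. Then $\mathbb EB_N\le2\omega$ and $\mathbb E|M_t|\le3\omega$. The correction in (7) is monotone in $t$ and has total variation $|f_N|$. Therefore
$$\|Dv^{\rm Cap}-A\|_2\le S(M)+B_N+|f_N|.$$
By (8) and Markov's inequality, this exceeds $x$ with probability at most $(6\sqrt e+6)\omega/x\le16\omega/x$.

For the second claim, let both policies emit the same $N-1$ forced tokens. The student's last token is a fair coin that decides the reward, and the teacher gives the failing token probability $d=N^{-1/2}$. Take $\nu=V_0=1/2$. On failure, $\ell_{N-1}=2(N-1)$ and $D\ell_N=1+N/4$. Proposition 2 gives
$$v^\nu_{N-1}=\frac12\cdot\frac{1+N/4}{2(N-1)+1+N/4}\le\frac14.$$
The true last credit is $-1/2$, so the error is at least $1/4$. □
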